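# Limits of Low-rank Moment Matrix Completion for Positive-dimensional Polynomial Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma and Zhi search for real solutions of polynomial equations by minimizing the nuclear norm of moment matrices of growing order until a minimizer is flat. This succeeds when the real solution set is finite and nonempty. We show how far this guarantee extends, for exact minimizers.

For an explicit plane quintic whose gradient vanishes at no real solution, no minimizer is flat at any order. Moreover, at each order $t\ge 11$, the order $t-8$ submatrix of every minimizer has the largest feasible rank.

For solvable systems whose even-degree homogenizations define a nonsingular irreducible projective variety, we find the exact dimension threshold. On curves, every minimizer of large order is flat. In each dimension at least two, there are such quadratic systems, with compact real solution set, that have no flat minimizer at any order.

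**Keywords:** moment matrix completion, nuclear norm minimization, flat extension, rank lower bound, sums of squares.

## 1. INTRODUCTION

Consider nonconstant polynomials $g_j\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ and the system

$$g_1(x)=0,\ \dots,\ g_s(x)=0. \tag{1}$$

We assume throughout that its set $K$ of real solutions is nonempty. Put $d_j=\lceil \deg(g_j)/2\rceil$ and $d=\max_j d_j$. To find a point of $K$, Henrion and Lasserre [7] and Ma and Zhi [12] solve

$$\begin{cases}\min & \|M_t(y)\|_*\\ \text{s. t.} & y_0=1,\quad M_t(y)\succeq 0,\\ & M_{t-d_j}(g_j\,y)=0,\quad j=1,\dots,s,\end{cases} \tag{2}$$

for $t=d,d+1,\dots$. They stop when the optimal solution is *flat*, that is, when

$$\operatorname{rank}M_k(y)=\operatorname{rank}M_{k-d}(y)\quad\text{for some } d\le k\le t. \tag{3}$$

Points of $K$ are then obtained by linear algebra. Termination of the algorithm MMCRSolver of [12] rests on a result of Lasserre, Laurent and Rostalski.

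**Theorem 1** *[10, Proposition 4.6] If $K$ is finite and $t$ is large, every feasible solution of (2) is flat.*

One motivation for the nuclear norm is the case of infinite $K$, where solutions of maximum rank are never flat. Ma and Zhi observe that their method can still succeed there [12, Remark 2], and they report an instance where it does. We know of no earlier result that decides whether it must succeed when $K$ is a manifold.

Later work on trace minimization [5, 11] treats systems with a unique solution, and the recent algorithms of Baumbach and Bender [3] assume finitely many real solutions. For a *fixed* objective much more is known. Lasserre's hierarchy converges finitely, with flat truncation, under regularity and archimedean assumptions [2, 15]. It attains the minimum of every objective at a finite order on compact nonsingular surfaces [19], and it can fail to do so in dimension three [17]. These results do not apply to (2), whose objective changes with $t$ and always has the top degree $2t$.

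**Main results.** We call (1) *smooth* if the forms $x_0^{2d_j}g_j(x/x_0)$ define, as a scheme, a nonsingular irreducible variety in complex projective space. If the ordinary homogenizations define such a variety, the system becomes smooth once we append $x_1g_j,\dots,x_ng_j$ for each $g_j$ of odd degree. All our statements concern exact optimal solutions of (2).

- For the single equation
$$(x_1-1/80)(x_1^2+x_2^2-x_1^2x_2^2-10^{-4})=0,$$
whose real solutions are all regular, no optimal solution is ever flat. Although rank one is feasible, every optimal solution has $\operatorname{rank}M_{t-8}(y)=5t-45$ for $t\ge11$, the largest feasible value (Theorem 2).
- Let $X$ be a nonsingular irreducible real projective variety of dimension at least two, whose real locus is nonempty and lies in an affine chart. Then $X$ can be re-embedded as the variety of a smooth quadratic system with no flat optimal solution at any order (Theorem 3). This includes the two-dimensional sphere, where the hierarchy converges finitely for every fixed objective.
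- Dimension two is optimal. For a smooth system defining a curve, all optimal solutions of large order are flat (Theorem 4). The order needed is unbounded already among nonsingular plane quintics (Corollary 1).

The first example is a quantitative form of Plaumann's obstruction at non-real intersection points of curves [16, Proposition 3.4]. The second makes a Motzkin-type polynomial [13] appear in the objective at a scale exponentially small in $t$. It is related to Scheiderer's theorem that sums of squares on compact surfaces admit no degree bounds [18].

The closest work to the third result is [1, Theorems 3.5 and 3.6]. On a nonsingular curve, a nonnegative form with a non-real zero has an odd power that is a sum of squares. In positive genus, however, every large even degree contains nonnegative forms that are not sums of squares. We cannot take powers, and use instead that the non-real zeros of our objectives accumulate.

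**Structure of the paper.** Section 2 relates flatness to sums of squares. Section 3 contains the two constructions. Section 4 proves termination on curves.

## 2. TRACE MINIMIZATION AND SUMS OF SQUARES

Write $\mathbb R[x]_k$ for the polynomials of degree at most $k$. We identify $y$ with the functional $L$ on $\mathbb R[x]_{2t}$ given by $L(x^\alpha)=y_\alpha$, and write $M_k$ for $M_k(y)$. The constraints of (2) say that $L(1)=1$, that $L(p^2)\ge0$ for $p\in\mathbb R[x]_t$, and that $L$ vanishes on $g_j\mathbb R[x]_{2t-2d_j}$. The objective is $L(\Theta_t)$, where

$$\Theta_t=\sum_{|\alpha|\le t}x^{2\alpha}=\sum_{k=0}^t h_k(x_1^2,\dots,x_n^2)$$

and $h_k$ is the sum of all monomials of degree $k$. Put $m_t=\min_K\Theta_t$. Evaluations at points of $K$ are feasible and sublevel sets are compact. So the optimal value of (2) is attained and is at most $m_t$.

Suppose $M_t\succeq0$. Then $\ker M_k=\{w\in\mathbb R[x]_k: L(w^2)=0\}$, and every $w\in\ker M_k$ satisfies

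$$L(pwr)=0\qquad\text{for }\deg p\le t-k,\ \deg r\le t-1. \tag{4}$$

In particular $pw$ lies in the kernel if $\deg p\le t-k-1$. This standard fact follows by induction on $\deg p$ from the Cauchy–Schwarz inequality and $L(x_ipw\cdot r)=L(pw\cdot x_ir)$.

**Lemma 1** *Let $M_t\succeq0$ and $\operatorname{rank}M_k=\operatorname{rank}M_{k-1}$, where $1\le k\le t$. There is a finitely supported positive measure $\mu$ on $\mathbb R^n$ such that*

$$L(p)=\int p\,d\mu\quad(\deg p\le 2t-1),\qquad L(p^2)\ge\int p^2d\mu\quad(\deg p\le t).$$

*Every function on its support is interpolated in $\mathbb R[x]_{k-1}$. If $L$ is feasible for (2) and (3) holds at $k$, then $\mu$ is a probability measure on $K$.*

**Proof.** By the flat extension theorem [6], $L$ is represented up to degree $2k$ by a measure $\mu$ with $\operatorname{rank}M_k$ atoms. Hence $\mathbb R[x]_j$ interpolates on the atoms whenever $j\le k$ and $\operatorname{rank}M_j=\operatorname{rank}M_k$.

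We have $\mathbb R[x]_k=\mathbb R[x]_{k-1}+\ker M_k$. So each $p\in\mathbb R[x]_t$ equals $r+w$, with $\deg r\le k-1$ and $w$ in the span of $\mathbb R[x]_{t-k}\cdot\ker M_k$. This $w$ vanishes on the atoms, and by (4) it is $L$-orthogonal to $\mathbb R[x]_{t-1}$. Therefore
$$L(p^2)=L(r^2)+L(w^2)\ge\int p^2d\mu.$$
If $p'=r'+w'$ has degree at most $t-1$, then likewise $L(pp')=L(rr')=\int pp'\,d\mu$.

For the last claim, let $p\in\mathbb R[x]_{k-d}$ be the indicator of one atom. Then $0=L(g_jp)=\int g_jp\,d\mu$, so $g_j$ vanishes at that atom. □

Let $\Sigma_t(K)$ be the cone of functions on $K$ that are sums of squares of polynomials of degree at most $t$.

**Lemma 2** *If $\Theta_t-\lambda\notin\Sigma_t(K)$, the optimal value of (2) is less than $\lambda$. If this holds for $\lambda=m_t$, no optimal solution of order $t$ is flat, whichever equations define $K$.*

**Proof.** The cone $\Sigma_t(K)$ is closed in $\mathbb R[x]_{2t}|_K$. Indeed, finitely many points of $K$ determine the elements of $\mathbb R[x]_t|_K$, and the values of a sum of squares at these points bound its Gram matrix.

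So some functional on $\mathbb R[x]_{2t}|_K$ is nonnegative on $\Sigma_t(K)$ and negative at $\Theta_t-\lambda$. Add a small multiple of a point evaluation and normalize. This gives a feasible $L$ with $L(\Theta_t)<\lambda$. By Lemma 1, every flat feasible $L$ has $L(\Theta_t)\ge\int\Theta_t\,d\mu\ge m_t$. □

## 3. SYSTEMS WITHOUT FLAT MINIMIZERS

On the open unit cube, $\Theta_t$ converges to $\Theta_\infty=\prod_i(1-x_i^2)^{-1}$. In both constructions $\Theta_\infty$ is degenerate on $K$, so that the small difference $\Theta_\infty-\Theta_t$ controls the minimization.

### 3.1 A plane quintic

Let $a=1/100$, $b=1/80$ and

$$e=x_1^2+x_2^2-x_1^2x_2^2-a^2,\qquad \ell=x_1-b,\qquad g=e\ell,$$

and let $K$ be the real zero set of $g$. The equation $e=0$ reads $(1-x_1^2)(1-x_2^2)=1-a^2$, or

$$x_2^2=(a^2-x_1^2)/(1-x_1^2). \tag{5}$$

Thus $e$ is irreducible and $\nabla e\neq0$ on its zero set. The two components meet in $\mathbb C^2$ only at $(b,\pm i\beta)$, where $\beta^2=(b^2-a^2)/(1-b^2)$ and $3a/4\le\beta\le a$. Hence $\nabla g\ne0$ on $K$.

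Write $h_k=h_k(x_1^2,x_2^2)$. Summing the recurrence $h_{j+1}=(x_1^2+x_2^2)h_j-x_1^2x_2^2h_{j-1}$ gives
$$(1-x_1^2)(1-x_2^2)\Theta_k=1-h_{k+1}+x_1^2x_2^2h_k.$$
Equivalently, $\Theta_{k+1}=1+a^2\Theta_k+x_1^2x_2^2h_k+e\Theta_k$. By induction,

$$\Theta_k=\sum_{j=0}^k a^{2j}+\sum_{j=0}^{k-1}a^{2(k-1-j)}\left(x_1^2x_2^2h_j+e\,\Theta_j\right). \tag{6}$$

On the line we have $\Theta_k\ge\sum_{j\le k}b^{2j}$. So $m_k=\sum_{j\le k}a^{2j}$, attained at $(a,0)$. On the oval $O=\{e=0\}\cap[-a,a]^2$, identity (6) gives

$$0\le\Theta_t-m_t\le t^2a^{2t+2}. \tag{7}$$

The next lemma shows that a sum of squares cannot be this small on $O$ and also match $\Theta_t-m_t$ on the line.

**Lemma 3** *If $t\ge1$, $\lambda\ge1$ and $F=\Theta_t-\lambda\in\Sigma_t(K)$, then $S:=\max_OF\ge a^2/(64\cdot68^t)$.*

**Proof.** We use Bernstein's classical estimate. A polynomial of degree at most $k$ that is bounded by $1$ on $[-c,c]$ is bounded by $2^k$ in the closed ellipse with foci $\pm c$ and semi-axes $5c/4$ and $3c/4$. Taking inner products with unit vectors extends this to vectors of polynomials.

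Write $F=q\cdot q$ on $K$, where $q$ is a vector of real polynomials of degree at most $t$. Let $P=(b,i\beta)$. The polynomial $R=q(x_1,x_2)\cdot q(x_1,-x_2)$ is even in $x_2$. It satisfies $|R|\le S$ on $O$ and $R(P)=\|q(P)\|^2$.

Substituting (5) into $(1-x_1^2)^tR$ gives a polynomial in $x_1$ of degree at most $4t$, bounded by $S$ on $[-a,a]$. Since $b=5a/4$,

$$\|q(P)\|^2\le(1-b^2)^{-t}2^{4t}S\le17^tS.$$

For real $|x_2|\le1/2$ we have $\|q(b,x_2)\|^2\le\Theta_\infty(b,1/2)-1<1$. Hence $\|q(b,x_2)\|\le2^t$ on the complex disc $|x_2|\le3/8$. Cauchy's estimate gives $\|\partial_2q(P)\|\le4\cdot2^t$.

On the line, $F=q\cdot q$ is an identity of polynomials in $x_2$, so $\partial_2F(P)=2q(P)\cdot\partial_2q(P)$. On the other hand,

$$|\partial_2F(P)|=2\beta\,\Big|\sum_{j=1}^tj(-\beta^2)^{j-1}\sum_{l=0}^{t-j}b^{2l}\Big|\ge2\beta(1-2\beta^2)\ge a,$$

because the terms of the outer sum alternate and decrease. Altogether $a^2\le4\cdot17^tS\cdot16\cdot4^t$. □

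**Theorem 2** *For the equation $g=0$, no optimal solution of (2) is flat, at any order $t\ge3$. For $t\ge11$, every optimal solution satisfies*

$$\operatorname{rank}M_t(y)\ge\operatorname{rank}M_{t-8}(y)=5t-45,$$

*and no feasible solution has a larger value of $\operatorname{rank}M_{t-8}(y)$.*

**Proof.** If $\Theta_t-m_t\in\Sigma_t(K)$, then (7) and Lemma 3 give $64t^2(0.0068)^t\ge1$. This is false for all $t\ge1$, so Lemma 2 proves the first claim.

Let $t\ge11$. On $O$ we have
$$\Theta_t-m_{t-2}\le t^2a^{2t+2}+a^{2t}+a^{2t-2}\le t^2a^{2t-2}.$$
Since $64t^2(0.0068)^t<a^4$, the same two lemmas show that every optimal $L$ satisfies

$$L(\Theta_t)<m_{t-2}. \tag{8}$$

Every feasible $L$ has $L(g^2)=0$. By (4), $\ker M_{t-8}$ then contains all multiples of $g$ in $\mathbb R[x]_{t-8}$, and these have codimension $5t-45$. Suppose that, for an optimal $L$, this kernel also contains a polynomial $q$ not divisible by $g$. We will split $L$ between the two components and contradict (8).

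Write $\{g',g''\}=\{e,\ell\}$ with $g'\nmid q$. Put $t'=t-\deg g''$ and $L'(p)=L(g''^2p)$. The moment matrix $M'_{t'}$ of $L'$ is positive semidefinite, and its kernel contains $g'$ and $q$. Since $L(1)=1$, the polynomial $q$ is nonconstant. So $k=\deg g'+\deg q-1$ satisfies $1\le k\le t'-4$.

The homogenizations of $g'$ and $q$, together with a generic real linear form, are a regular sequence in three variables. They therefore generate all forms of degree $k$. Dehomogenizing, we get $\lambda\in\mathbb R[x]_1$ with

$$\mathbb R[x]_k=\lambda\,\mathbb R[x]_{k-1}+g'\,\mathbb R[x]_{k-\deg g'}+q\,\mathbb R[x]_{k-\deg q}.$$

By (4), the last two summands and $\lambda\ker M'_{k-1}$ lie in $\ker M'_k$. Hence $\operatorname{rank}M'_k=\operatorname{rank}M'_{k-1}$.

Let $\nu$ be the measure that Lemma 1 attaches to $L'$. Since $L'(g'^2)=0$, its atoms are real zeros of $g'$, and $g''$ does not vanish there. Put
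$$\mu=\nu/g''^2,\qquad \Lambda(p)=L(p)-\int p\,d\mu.$$
Then $\Lambda$ vanishes on the multiples of $g''^2$ of degree at most $2t-1$.

Given $p\in\mathbb R[x]_{t-1}$, choose $r\in\mathbb R[x]_{k-1}$ such that $p'=p-g''^2r$ vanishes on the atoms. As $\deg(g''^2r)\le t+\deg g''-5\le t-1$, we obtain

$$\Lambda(p^2)=\Lambda(p'^2)=L(p'^2)\ge0.$$

Also $\Lambda((g''p)^2)=0$ whenever $\deg(g''p)\le t-1$. By Cauchy–Schwarz, $\Lambda$ vanishes on all multiples of $g''$ of degree at most $2t-2$.

Modulo such multiples, $\Theta_{t-2}-m_{t-2}$ is a sum of squares of elements of $\mathbb R[x]_{t-1}$. For $g''=e$ this is (6). For $g''=\ell$ it holds because $\Theta_{t-2}(b,x_2)-m_{t-2}$ is a polynomial in $x_2^2$ with nonnegative coefficients.

Thus both $\Lambda$ and $\mu$ are nonnegative on $\Theta_{t-2}-m_{t-2}$. So $L(\Theta_t)\ge L(\Theta_{t-2})\ge m_{t-2}$, contradicting (8). □

### 3.2 Smooth systems of dimension at least two

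The quintic is reducible. From dimension two on, irreducibility, smoothness and compactness together still do not ensure termination.

**Theorem 3** *Let $X\subset\mathbb P^N$ be a nonsingular irreducible real variety of dimension at least two, whose real points form a nonempty subset $K_0$ of the chart $\mathbb R^N$. There is a smooth system (1) with $d=1$, whose variety is isomorphic to $X$ over $\mathbb R$, such that*

$$\Theta_t-m_t\notin\Sigma_t(K)\quad\text{for all }t\ge1.$$

*Consequently no optimal solution of (2) is flat, and every optimal solution has $\operatorname{rank}M_t(y)\ge t+1$.*

The proof uses the tangential Markov inequality of [4]. For a compact nonsingular real algebraic set $K_0$ there is a constant $C$ such that, for every polynomial $p$, all derivatives of $p$ along unit tangent vectors of $K_0$ are bounded by $C\deg(p)\max_{K_0}|p|$.

**Proof.** *Step 1: the limit polynomial.* The polynomial
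$$H_0(\xi)=\xi_1^2\xi_2^2(\xi_1^2+\xi_2^2)-\xi_1\xi_2+1$$
is not a sum of squares, by Motzkin's argument. Its Newton polygon allows only the monomials $1,\xi_1\xi_2,\xi_1^2\xi_2,\xi_1\xi_2^2$ in the squared polynomials. The coefficient of $\xi_1^2\xi_2^2$ is zero, which excludes $\xi_1\xi_2$. Then the term $-\xi_1\xi_2$ cannot arise.

Sums of squares of cubics form a closed cone. So we can fix $0<\gamma<1$ such that

$$H_0+\gamma(|\xi|^2+|\xi|^6)\ \text{ is not a sum of squares.} \tag{9}$$

For $z\in\mathbb R^N$ put $U(z)=z_1^2z_2^2(z_1^2+z_2^2)+\gamma|z|^6$.

*Step 2: the embedding.* Fix $D\ge6$ such that forms of degree $D$ define $X$ as a scheme. Below, $\alpha$ ranges over $1\le|\alpha|\le D$, and $\delta>0$ is small. The constants $C$, and those implicit in $O(\cdot)$, are independent of $\delta$ and $t$. Define $\omega(\delta,z)$ by

$$(1-\delta^2\omega^2)\big(1-\delta^2(2+z_1z_2)^2\big)\big(1+\delta^2U(z)\big)\prod_\alpha(1-\delta^2\gamma^2z^{2\alpha})=(1-\delta^2)(1-4\delta^2).$$

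Then $\omega^2$ is a rational function, regular near $(\delta,z)=(0,0)$ and equal to $1+O(|z|^2)$. Take the analytic root with $\omega(\delta,0)=1$, and let $w(z)$ be its Taylor polynomial of degree six in $z$. Set

$$\varphi(z)=\delta\,\big(2+z_1z_2,\ w(z),\ (\gamma z^\alpha)_\alpha\big)\in\mathbb R^n .$$

With $\kappa=(1-\delta^2)^{-1}(1-4\delta^2)^{-1}$, the definition of $\omega$ gives

$$\Theta_\infty(\varphi(z))=\kappa+\kappa\delta^2\big(U(z)+O(|z|^7)\big). \tag{10}$$

Fix $r>0$ such that the term $O(|z|^7)$ has modulus at most $\gamma|z|^6/2$ for $|z|\le r$ and all small $\delta$. After applying a similarity to $X$, we may assume that $0\in K_0\subset\{|z|\le r\}$ and that the tangent space at $0$ contains the first two coordinate axes.

Put $K=\varphi(K_0)$. Together with $1$, the coordinates of $\varphi$ span $\mathbb R[z]_D$. So $\varphi$ extends to the $D$th Veronese embedding followed by an injective linear map. The image of $X$ is defined as a scheme by linear and quadratic forms, hence by quadratic forms alone. Their dehomogenizations are our system.

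*Step 3: the tail.* Let $u_i=\varphi_i^2$ and
$$T=(\Theta_\infty-\Theta_t)\circ\varphi=\sum_{k>t}h_k(u).$$
On the complex ball of radius $2r$ we have $|T|\le(C\delta)^{2t+2}$. No $u_i$ has a linear term. By Cauchy's estimates, for $|z|\le r$,

$$T(z)=T(0)+Q(z)+O\big((C\delta)^{2t+2}|z|^3\big), \tag{11}$$

where $Q$ is a quadratic form with coefficients bounded by $(C\delta)^{2t+2}$.

To compute $Q$, let $u^0=u(0)=(4\delta^2,\delta^2,0,\dots,0)$ and let $u_i^{(2)}$ be the quadratic part of $u_i$. From $\partial h_k/\partial u_i=\sum_{j+l=k-1}h_ju_i^l$ we get

$$Q=\sum_iG(u_i^0)\frac{u_i^{(2)}}{1-u_i^0},\qquad G(v)=\sum_{j<t}h_j(u^0)v^{t-j}+\sum_{j\ge t}h_j(u^0).$$

Since (10) has no quadratic term, $\sum_iu_i^{(2)}/(1-u_i^0)=0$. Subtracting $G(\delta^2)$ times this sum gives

$$Q=\big(G(4\delta^2)-G(\delta^2)\big)\frac{4\delta^2}{1-4\delta^2}\,z_1z_2-\big(G(\delta^2)-G(0)\big)\delta^2\gamma^2|z|^2 .$$

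The polynomial $G$ is monic of degree $t$ with nonnegative coefficients. In particular it is increasing and convex on $[0,\infty)$. Hence

$$Q=\varepsilon(z_1z_2-\theta|z|^2),\qquad \delta^{2t+2}\le\varepsilon\le(C\delta)^{2t+2},\quad0\le\theta\le\gamma. \tag{12}$$

*Step 4: rescaling.* Define $\rho>0$ by $\kappa\delta^2\rho^4=\varepsilon$. Then $\rho\le(C\delta)^{t/2}$. So for every fixed $A$, we have $A^t\rho\to0$ as $\delta\to0$, uniformly in $t\ge1$. For $\rho\zeta\in K_0$, equations (10)–(12) give

$$W(\zeta):=\frac{\Theta_t(\varphi(\rho\zeta))-\Theta_t(\varphi(0))}{\kappa\delta^2\rho^6}=U(\zeta)-\zeta_1\zeta_2+\theta|\zeta|^2+E_1+E_2,$$

where
$$|E_1|\le\min(\gamma|\zeta|^6/2,\ C\rho|\zeta|^7),\qquad |E_2|\le\eta|\zeta|^3,\qquad \eta=C^{2t+2}\rho\to0.$$
For small $\delta$ it follows that

$$W(\zeta)\ge\big(2|\zeta_1\zeta_2|^3-|\zeta_1\zeta_2|\big)+\big(\gamma|\zeta|^6/2-\eta|\zeta|^3\big)\ge-\tfrac12-\tfrac{\eta^2}{2\gamma}\ge-1 .$$

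Therefore $\lambda:=(\Theta_t(\varphi(0))-m_t)/(\kappa\delta^2\rho^6)$ lies in $[0,1]$.

*Step 5: the contradiction.* We show that every sufficiently small $\delta$ works. Otherwise there is a sequence $\delta\to0$, with orders $t=t(\delta)\ge1$, such that

$$(\Theta_t\circ\varphi-m_t)/(\kappa\delta^2)=\|q\|^2\quad\text{on }K_0,$$

where $q$ is a vector of polynomials of degree at most $Dt$. Since $\Theta_t-m_t\le\Theta_\infty-1\le C\delta^2$ on $K$, we have $\|q\|\le C$ on $K_0$. Pass to a subsequence with $\theta\to\theta_*$ and $\lambda\to\lambda_*$.

As $X$ is nonsingular, there are polynomial vector fields $V_1,V_2$ tangent to $K_0$ whose values at $0$ are the first two unit vectors. Fix $\xi\in\mathbb R^2$ and put $V_\xi=\xi_1V_1+\xi_2V_2$. Let $\pi$ be the integral curve of $V_\xi$ with $\pi(0)=0$. It stays in $K_0$, and $\pi(\rho)/\rho\to(\xi,0)$.

Four applications of the Markov inequality, to inner products of $q$ with unit vectors, give $\|V_\xi^4q\|\le C_\xi t^4$ on $K_0$. By Taylor's formula,

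$$\|\rho^{-3}q(\pi(\rho))-p(\xi)\|\le C_\xi t^4\rho\to0,\qquad p(\xi)=\sum_{k=0}^3\frac{\rho^{k-3}}{k!}(V_\xi^kq)(0).$$

The entries of $p$ are polynomials in $\xi$ of degree at most three. Moreover $\|\rho^{-3}q(\pi(\rho))\|^2=W(\pi(\rho)/\rho)+\lambda$. Hence

$$\|p(\xi)\|^2\to U(\xi,0)-\xi_1\xi_2+\theta_*|\xi|^2+\lambda_*$$

for each $\xi$, and therefore coefficientwise. So the limit is a sum of squares. Adding $(\gamma-\theta_*)|\xi|^2+1-\lambda_*$ contradicts (9).

Lemma 2 now excludes flat optimal solutions. Since $d=1$, the ranks of $M_0,\dots,M_t$ increase strictly. □

**Remark 1** *If $X$ is a surface, every polynomial nonnegative on $K$ is a sum of squares modulo the equations [19, Corollary 3.4]. Thus each $\Theta_t-m_t$ has a certificate, but never one of the degree that (2) allows.*

## 4. TERMINATION ANALYSIS ON CURVES

In this section (1) is smooth and defines a curve $X$ of genus $\mathfrak g$. Then $K$ is dense in $X(\mathbb R)$ and Zariski dense in $X$. Let $H$ be the divisor at infinity and let $X_a$ be the complex affine curve.

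For a divisor $D$, let $\mathcal L(D)$ be the space of complex rational functions $f$ with $\operatorname{div}f+D\ge0$, together with $0$. A bar denotes conjugation. If $D=\bar D$, then $\mathcal L_{\mathbb R}(D)$ is the subspace of real functions. We use three standard facts.

- **(a)** If $S,S'$ are disjoint effective divisors and $\deg(D-S-S')\ge2\mathfrak g-1$, then $\mathcal L(D)=\mathcal L(D-S)+\mathcal L(D-S')$. This follows from Riemann–Roch.
- **(b)** If $D$ and $D'$ have degree at least $2\mathfrak g+1$, the products of elements of $\mathcal L(D)$ and $\mathcal L(D')$ span $\mathcal L(D+D')$ [14].
- **(c)** Over the effective divisors of a fixed degree at least $2\mathfrak g+1$, the spaces $\mathcal L(D)$ form a vector bundle. The map from these divisors to their classes is a projective bundle over a compact torus.

Put $f_t=\Theta_t-m_t$, viewed as a function on $X$. Zeros are counted with multiplicity.

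**Lemma 4** *Every infinite set of orders contains a sequence along which $f_t\neq0$ and, for some non-real $P\in X_a$, the number of zeros of $f_t$ in each neighborhood of $P$ tends to infinity.*

**Proof.** Let $v_0=1,v_1,\dots$ be the distinct nonzero functions among $1,x_1^2,\dots,x_n^2$. Expand
$$\sum_t\Theta_t\tau^t=(1-\tau)^{-1}\prod_i(1-\tau x_i^2)^{-1}$$
in partial fractions over $\mathbb R(X)$. This gives $\Theta_t=\sum_jp_j(t)v_j^t$ with nonzero $p_j\in\mathbb R(X)[t]$. Let $J\ne\emptyset$ index the nonconstant $v_j$, and write

$$f_t=R_t+\sum_{j\in J}p_j(t)v_j^t .$$

The functions $R_t$ lie in a fixed finite-dimensional space and grow at most exponentially. Write $R_t=r_t\hat R_t$ with $r_t\ge0$ and $\|\hat R_t\|=1$. Along a subsequence, $\hat R_t$ converges and $r_t^{1/t}\to c\in[0,\infty)$.

If $|v_j|=|v_k|$ on a set of positive measure, then $v_j/v_k$ is a constant of modulus one. This constant is nonnegative on $K$, so $j=k$. Thus almost everywhere exactly one of the numbers $c$ and $|v_j|$, $j\in J$, is largest. Consequently

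$$t^{-1}\log|f_t|\to V:=\log\max\big(c,\ \max_{j\in J}|v_j|\big)\quad\text{almost everywhere.}$$

In particular $f_t\ne0$ for large $t$. The functions on the left are subharmonic on $X_a$ and locally uniformly bounded above. By the compactness theorem for subharmonic functions [8, Theorem 4.1.9], they converge to $V$ in $L^1_{\rm loc}$. Taking Laplacians, we see that any non-real point in the support of $\Delta V$ can serve as $P$.

Suppose there is no such point, so that $V$ is harmonic on $X_a\setminus K$. On some disc near a pole of a nonconstant $v_j$, we have $V=\log|v_k|$ for some $k\in J$. The set $X_a\setminus K$ is connected or has two conjugate components, and both sides of this equality are invariant under conjugation. By unique continuation, $V=\log|v_k|$ on a dense subset of $X$.

Since $v_k$ has a zero on $X$, this forces $c=0$. Also, each $v_j/v_k$ with $j\in J$ is bounded, hence constant.

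The leading coefficient of $p_0$ is a nonzero constant times $\prod(1-x_i^2)^{-1}$, taken over the nonconstant $x_i$. It is therefore the reciprocal of a nonconstant polynomial in $v_k$, and so is nonconstant. For suitable $A,B\in K$, the difference $R_t(A)-R_t(B)$ is then a nonzero exponential polynomial in $t$ with positive bases. This gives $c>0$, a contradiction. □

The next lemma treats the configuration that arises when zeros merge at $P$ and $\bar P$.

**Lemma 5** *Let $P$ be non-real and $\Pi=P+\bar P$. Let $\psi_1,\psi_2\in\mathcal L_{\mathbb R}(k_0\Pi)$ be positive on $X(\mathbb R)$, with disjoint divisors $\operatorname{div}\psi_i+k_0\Pi$. For all large $k$, the only functional $\Lambda$ on $\mathcal L_{\mathbb R}((2k+k_0)\Pi)$ with*

$$\Lambda(1)\le0,\qquad\Lambda(\psi_ih^2)\ge0\quad\big(h\in\mathcal L_{\mathbb R}(k\Pi),\ i=1,2\big)$$

*is zero.*

**Proof.** The affine curve $Y=X\setminus\{P,\bar P\}$ has compact real locus. By the Nullstellensatz, $1=a_1\psi_1+a_2\psi_2$ with $a_i\in\mathbb R[Y]$.

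As in [9, Lemma 2.1], we may take $a_1,a_2>0$ on $Y(\mathbb R)$. To do so, replace them by $a_1+c\psi_2$ and $a_2-c\psi_1$, where $c\in\mathbb R[Y]$ is uniformly close to $(1/(2\psi_1)-a_1)/\psi_2$ on $Y(\mathbb R)$.

By Schmüdgen's theorem [20], strictly positive elements of $\mathbb R[Y]$ are sums of squares. So for some $\epsilon>0$ and all large $k$, both $a_i-\epsilon$ are sums of squares of elements of $\mathcal L_{\mathbb R}(k\Pi)$. The hypotheses then force $\Lambda(\psi_i)=0$.

Put $\Lambda_i(h)=\Lambda(\psi_ih)$ and $N_i=\{h\in\mathcal L_{\mathbb R}(k\Pi):\Lambda_i(h^2)=0\}$. By Cauchy–Schwarz, $\Lambda_i$ vanishes on $N_i\cdot\mathcal L_{\mathbb R}(k\Pi)$. Since $1\in N_i$, we get $N_i\supset\mathcal L_{\mathbb R}(j\Pi)$ for $j=\lfloor k/2\rfloor$.

Whenever this inclusion holds for some $j\ge\lfloor k/2\rfloor$, fact (b) shows that $\Lambda_i$ vanishes on $\mathcal L_{\mathbb R}((j+k)\Pi)$. If $j\le k-2$, the inclusion follows for $j+1$. By induction, $\Lambda_i$ vanishes on $\mathcal L_{\mathbb R}((2k-1)\Pi)$.

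Hence $\Lambda_i(h)=\operatorname{Re}(c_ih_{-2k})$ for some $c_i\in\mathbb C$, where $h_{-j}$ denotes the Laurent coefficient of order $-j$ at $P$. By Riemann–Roch, $h_{-k}$ takes every complex value on $\mathcal L_{\mathbb R}(k\Pi)$. So the inequality $\operatorname{Re}(c_ih_{-k}^2)\ge0$ forces $c_i=0$.

Finally, by (a), the two spaces $\psi_i\mathcal L_{\mathbb R}(2k\Pi)$ span the domain of $\Lambda$. □

**Theorem 4** *Suppose that (1) is smooth, defines a curve and has a real solution. For all large $t$, every optimal solution of (2) satisfies*

$$\operatorname{rank}M_{t-1}(y)=\operatorname{rank}M_{t-1-d}(y),$$

*and the points extracted from it minimize $\Theta_t$ on $K$.*

**Proof.** For large $j$, the polynomials of degree at most $j$ restrict onto $\mathcal L(jH)$. In large degrees, the forms $x_0^{2d_j}g_j(x/x_0)$ generate the ideal of $X$. So for large $t$, a feasible solution is a real functional $L$ on $\mathcal L(2tH)$ with $L(q\bar q)\ge0$ for $q\in\mathcal L(tH)$.

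Suppose that, for infinitely many $t$, some optimal $L_t$ violates the rank equality. Take a subsequence and a point $P$ as in Lemma 4, and put $\Pi=P+\bar P$. We pass to further subsequences without comment.

*Step 1: factoring $f_t$.* Since $f_t\ge0$ on $K$, real points have even multiplicity in $\operatorname{div}f_t+2tH$. So this divisor equals $E_t+\bar E_t$ with $E_t$ effective. List the zeros near $P$ by their distance from $P$, and assign alternately the zero or its conjugate to $E_t$. Then the number of points of $E_t$ in each neighborhood of $P$, and in each neighborhood of $\bar P$, tends to infinity.

Put $k_0=2\mathfrak g+1$ and choose effective divisors $A_t\le E_t$ with $A_t\to k_0P$. The classes of $tH-E_t+A_t$ have degree $k_0$, and we may assume that they converge.

The limit system has no base points. Its members through a given point form a complex hyperplane, so those meeting $X(\mathbb R)$ have measure zero. Choose members $B_1,B_2$ that avoid $X(\mathbb R)\cup\{P,\bar P\}$, with $B_2$ disjoint from $B_1+\bar B_1$. By (c), there are effective divisors $B_{i,t}\to B_i$ and functions $q_{i,t}$ with

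$$\operatorname{div}q_{i,t}=B_{i,t}+E_t-A_t-tH .$$

The real function $\psi_{i,t}=q_{i,t}\bar q_{i,t}/f_t$ is nonnegative on $K$ and has divisor $B_{i,t}+\bar B_{i,t}-A_t-\bar A_t$. After scaling, it converges to a function $\psi_i$ with divisor $B_i+\bar B_i-k_0\Pi$. The pair $\psi_1,\psi_2$ satisfies the hypotheses of Lemma 5.

*Step 2: a large kernel.* Let $c=2\mathfrak g+1+d$. Fix $k$ as in Lemma 5, so large that $2k+1-\mathfrak g>c\deg X$. Choose effective divisors $D_t\le E_t-A_t$ with $D_t\to k\Pi$. Define

$$\Lambda_t(\psi)=L_t(f_t\psi),\qquad\psi\in\mathcal L(A_t+\bar A_t+D_t+\bar D_t).$$

Optimality gives $\Lambda_t(1)\le0$. For $h\in\mathcal L(D_t)$ we have $q_{i,t}h\in\mathcal L(tH)$, so

$$\Lambda_t(\psi_{i,t}h\bar h)=L_t\big(q_{i,t}h\cdot\overline{q_{i,t}h}\big)\ge0. \tag{13}$$

Suppose infinitely many $\Lambda_t$ were nonzero. By (c), positive multiples of them would converge to a nonzero real functional on $\mathcal L((2k+k_0)\Pi)$. Every element of $\mathcal L_{\mathbb R}(k\Pi)$ is a limit of elements of $\mathcal L(D_t)$. So the inequalities pass to the limit, contradicting Lemma 5.

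Hence $\Lambda_t=0$ for large $t$. By (13), the complexified kernel of $M_t$ contains $q_{1,t}\mathcal L(D_t)$. The dimension of this space exceeds the codimension of $\mathcal L((t-c)H)$ in $\mathcal L(tH)$. Taking real or imaginary parts, we find a real $q\in\ker M_{t-c}$ that is nonzero on $X$.

*Step 3: flatness.* Choose $\lambda\in\mathbb R[x]_1$ such that $\operatorname{div}\lambda+H$ is disjoint from $\operatorname{div}q+(t-c)H$. For $t-d\le j\le t-1$, fact (a) gives

$$\mathcal L(jH)=\lambda\,\mathcal L((j-1)H)+q\,\mathcal L((j-t+c)H).$$

By (4), the second summand and $\lambda\ker M_{j-1}$ lie in $\ker M_j$. So $\operatorname{rank}M_j=\operatorname{rank}M_{j-1}$ for these $d$ values of $j$. This contradicts the choice of $L_t$ and proves the rank equality.

The probability measure $\mu$ of Lemma 1 satisfies $\int\Theta_t\,d\mu\le L(\Theta_t)\le m_t$. Its atoms therefore minimize $\Theta_t$ on $K$. □

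**Corollary 1** *For every $T$ there is a real quintic $\tilde g(x_1,x_2)$ with real zeros and nonsingular projective closure, such that the smooth system $\tilde g=x_1\tilde g=x_2\tilde g=0$ has no flat optimal solution of order $t\le T$.*

**Proof.** Let nonsingular real quintics $g_\nu$, with real zero sets $K_\nu$, converge to the polynomial $g$ of Section 3.1. Let $K$ be the real zero set of $g$, and fix $t\le T$. Since $\nabla g\ne0$ on $K$, each point of $K$ is a limit of points of $K_\nu$. As $\Theta_t$ is coercive, $\min_{K_\nu}\Theta_t\to m_t$.

Let $W$ be a complement of the multiples of $g$ in $\mathbb R[x]_t$. For large $\nu$, it is also a complement of the multiples of $g_\nu$. Both factors of $g$ have infinitely many real zeros, so finitely many points of $K$ determine the elements of $W$.

Suppose $\Theta_t-\min_{K_\nu}\Theta_t\in\Sigma_t(K_\nu)$ for infinitely many $\nu$. Evaluation at nearby points of $K_\nu$ bounds the Gram matrices on $W$. A limit of these matrices gives $\Theta_t-m_t\in\Sigma_t(K)$, which was excluded in the proof of Theorem 2. So Lemma 2 applies to all $t\le T$ once $\nu$ is large. □

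**Remark 2** *The implementation in [12] solves a regularized form of (2) and tests ranks with tolerances. We make no claim about its floating-point output on our examples. Theorems 2 and 3 show that solving (2) exactly, at arbitrarily high orders, does not guarantee termination.*
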